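# The Price of Connectivity in Partitioning a Chordal Graph into Single-Center Components with Flat Service Benefits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of dividing a connected graph with $n$ vertices among $p$ given centers, so that each center serves a connected set and the sum of nonnegative unit-center benefits is maximum. How highly connected must the graph be for the connectivity requirement to cost almost nothing, whatever the benefits? We answer this question for chordal graphs and fixed $p\ge2$. On $k$-connected chordal graphs, the worst-case ratio between the optimum and the bound obtained by dropping connectivity is
$$\max_{1\le j\le p}\frac jp\bigl(1-(j-1)\theta\bigr)+o(1),\qquad \theta=1-(\ln n)^{-1/k},$$
uniformly in $k$. The transition therefore occurs at connectivity of order $\log\log n$. A polynomial time algorithm attains this ratio. No polynomial time algorithm has an approximation ratio larger by a constant, for fixed $k$ unless P = NP, and for $k=\alpha\ln\ln n$ unless NP has quasi-polynomial time algorithms. On general graphs the trivial ratio $1/p$ is optimal for every fixed $p$ unless P = NP, even for bipartite graphs with monotone 0–1 benefits.

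**Keywords:** centered partitions; chordal graphs; vertex connectivity; price of connectivity; approximation algorithms; inapproximability

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph on $n$ vertices, in which a set $S$ of $p\ge 2$ vertices has been designated as *centers*. The vertices of $U=V\setminus S$ are *units*. A flat rational benefit $b_{is}\ge0$ is earned if unit $i$ is served by center $s$. A *centered partition* divides $V$ into $p$ sets, each inducing a connected subgraph and containing one center, which serves the units of that set.

**Maximum Benefit Centered Partition Problem (MBP):** Given $(G,S,b)$, find a centered partition whose total benefit is maximum.

We denote the maximum by OPT. This is the maximization form of the problem of Apollonio et al. [1], which arises in leasing a cable network to providers and in political districting. In Ref. [1] it is solved on trees in $O(np)$ time and written as an assignment model in which order constraints enforce connectivity. It is also observed there that these constraints are redundant when the costs are metric.

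That redundancy comes from the objective function. We ask when it comes, at least approximately, from the network. Let $S_i$ be the set of centers that unit $i$ can reach without passing through another center. Without the connectivity constraints each unit takes its best center in $S_i$, so
$$\mathrm{OPT}\le B:=\sum_{i\in U}\beta_i,\qquad \beta_i=\max_{s\in S_i}b_{is}.$$
On a complete graph $\mathrm{OPT}=B$. On a tree OPT may be only $B/p$: take a star whose leaves are the centers and $p$ units, each of value 1 to a different center. Chordal graphs, which are cliques glued along a tree, include both extremes, and their vertex connectivity $k$ measures the thickness of the tree. How thick must the tree be before OPT is close to $B$ for all benefits?

The closest earlier work is that of Bei et al. [3], who study this loss without prescribed centers under the name *utilitarian price of connectivity*. They bound it by $p$, show that it is $\Omega(p)$ on stars, paths and cycles, and treat some dense graphs for two agents.

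A sufficient condition follows from the work of Censor-Hillel, Ghaffari and Kuhn [5]. A $k$-connected graph has $k/\operatorname{polylog}n$ disjoint connected dominating sets, and giving a light one to each center costs little when there are many. This argument needs at least logarithmic connectivity, since there may be only $O(1+k/\log n)$ such sets [5].

As for complexity, the problem is NP-hard with two centers [6], and on bipartite graphs with monotone costs [1]; see also Ref. [12]. Strong inapproximability is known for the related connected $k$-median problem [8]. Such bounds do not pass from costs to benefits, because adding a constant does not preserve ratios.

Our answer is that connectivity of order $\log\log n$ is what matters. For $0\le\tau\le1$ put
$$F(\tau)=\max_{1\le j\le p}\frac jp\bigl(1-(j-1)\tau\bigr),\qquad\text{and let}\quad \theta=1-(\ln n)^{-1/k}. \tag{1}$$
For fixed $p$, we prove that the worst value of $\mathrm{OPT}/B$ on $k$-connected chordal graphs with $n$ vertices is $F(\theta)+o(1)$, uniformly in $k$. With two centers, for example, it is $\max\{1/2,(\ln n)^{-1/k}\}+o(1)$.

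A partition meeting this guarantee can be found in polynomial time. We also show that the same function is the limit of polynomial time approximation. This holds for fixed $k$ unless P = NP, and for $k=\alpha\ln\ln n$ unless NP has quasi-polynomial time algorithms. The negative results apply a fortiori to all $k$-connected graphs. The algorithm uses chordality, and we do not know whether its guarantee holds without it.

The algorithm relies on the heavy paths of Sleator and Tarjan [14]. The worst-case instances repeat a covering problem along a deep tree, an idea used by Kortsarz and Nutov [11] for a budgeted single-tree problem.

Section 2 presents the algorithm, Section 3 constructs the matching instances, and Section 4 turns them into hardness results. Throughout, $p$ is fixed and implied constants may depend on it.

## 2. A COMBINATORIAL ALGORITHM FOR CHORDAL GRAPHS

We call $\beta_i$ the *weight* of unit $i$, and fix a center $\varphi(i)\in S_i$ attaining it. The following observation is the centered version of the general bound in Ref. [3].

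**Proposition 1.** *On any connected graph, a centered partition of benefit at least $B/p$ can be found in polynomial time.*

**Proof.** In a component of $G-S$, every $S_i$ equals the set of centers adjacent to that component. The best of these centers earns at least $1/p$ of the weight of the component by serving all of it. ∎

We shall use some elementary properties of $F$. It is nonincreasing and $(p-1)$-Lipschitz, and $F(0)=1$. Passing from $j$ to $j+1$ changes the expression in (1) by $(1-2j\tau)/p$. Hence $F(\tau)=1/p$ for $\tau\ge1/2$. Moreover, the smallest maximizing $j$ satisfies $j\tau\le1$: either $j=1$, or $j\tau\le2(j-1)\tau<1$.

### 2.1. Strands and Heavy Paths

Let $G$ be chordal and $k$-connected. We recall the standard facts on clique trees [4]. In polynomial time one can construct a tree $T$, with at most $n$ nodes, whose nodes $t$ correspond to the maximal cliques $Q_t$ of $G$, such that:

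- for each vertex $v$, the nodes $t$ with $v\in Q_t$ form a subtree $T_v$;
- for each edge $e=tt'$ of $T$, the set $Z_e=Q_t\cap Q_{t'}$ is a vertex separator of $G$, so $|Z_e|\ge k$.

Let $D$ be a set of edges lying on one path of $T$. A *strand* for $D$ is an inclusionwise minimal set of vertices meeting $Z_e$ for every $e\in D$. It is empty if $D$ is empty.

**Lemma 1.** *A strand has at most two vertices in any clique of $G$. If a set $X$ has at least $2g$ vertices in $Z_e$ for every $e\in D$, then $X$ contains $g$ pairwise disjoint strands for $D$.*

**Proof.** Let $P$ be the path containing $D$, and suppose three vertices of a strand lie in $Q_t$. By minimality their subtrees meet $P$, so all three contain the node of $P$ nearest to $t$. Their traces on $P$ are thus subpaths with a common node. One of these is contained in the union of the other two, and the corresponding vertex is redundant, a contradiction.

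For the second assertion, extract strands from $X$ one at a time. Each removes at most two vertices from any $Z_e$. ∎

Put $h=\lceil\sqrt k\rceil$, and assume for now that
$$k>2ph+3p. \tag{2}$$

Root $T$ at a node $r$. We first link the centers, one after another, to $Q_r$. For a center $s$, consider the edges of a path of $T$ from $r$ to a node of $T_s$. Each $Z_e$ contains at least $k-3p\ge2h$ units outside the strands already chosen. By Lemma 1 these units contain $h$ disjoint strands for the path. Let $R_s$ be the lightest one.

Consecutive cliques on the path share a vertex of $R_s$, and every vertex of $R_s$ lies in one of these cliques. Hence $R_s\cup\{s\}$ is connected and meets $Q_r$. The set
$$R=S\cup\bigcup_{s\in S}R_s$$
has at most $3p$ vertices in any clique, and its units have total weight at most $pB/h$.

Next, join each nonleaf node of $T$ to a child with the most descendants. This partitions the nodes into descending *heavy paths*, and any path starting at $r$ meets at most $1+\log_2 n$ of them [14]. For a heavy path $H$, let:

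- $V_H$ be the set of vertices $v$ such that the top node of $T_v$ lies on $H$;
- $E_H$ be the set of edges of $T$ whose lower end lies on $H$.

The sets $V_H$ partition $V$, and the sets $E_H$ partition the edges of $T$ into paths. Call $e\in E_H$ *inner* if $Z_e$ has at least $2ph$ vertices in $V_H\setminus R$, and *outer* otherwise.

By Lemma 1, $V_H\setminus R$ contains $ph$ disjoint strands for the inner edges of $E_H$. We index them as
$$X(H,g,s),\qquad g\in\{1,\dots,h\},\ s\in S.$$
The outer edges, however numerous, are all controlled by a single set.

**Lemma 2.** *If $E_H$ has outer edges, there is a clique $A_H$, disjoint from $R$ and of size $k-2ph-3p$, that is contained in $Z_e$ for every outer edge $e\in E_H$.*

**Proof.** Let $f$ be the lowest outer edge of $E_H$. The set $Z_f\setminus(V_H\cup R)$ has at least $k-2ph-3p$ vertices; let $A_H$ consist of that many of them. For $v\in A_H$, the subtree $T_v$ contains $f$ and its top node is strictly above $H$. Thus $T_v$ contains every edge of $E_H$ above $f$. ∎

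### 2.2. A Random Labeling

Let $0<\tau\le1/2$, and let $j$ be the smallest index attaining $F(\tau)$. Choose a set $J$ of $j$ centers so that $U_J=\{i:\varphi(i)\in J\}$ has maximum weight. This weight is at least $jB/p$. Label the vertices by centers as follows, all random choices being independent.

1. Give label $s$ to the vertices of $R_s\cup\{s\}$, for each $s\in S$.
2. For each heavy path $H$, choose $g_H\in\{1,\dots,h\}$ uniformly. Give label $s$ to the vertices of $X(H,g_H,s)$, for each $s\in S$. These vertices are *reserved*.
3. Each unit $i\notin R$ draws a center from $J$, which becomes its label unless $i$ is reserved. If $i\in U_J$, it draws $\varphi(i)$ with probability $1-(j-1)\tau$ and each other center of $J$ with probability $\tau$. If $i\notin U_J$, it draws uniformly.

Since $j\tau\le1$, every draw gives each center of $J$ probability at least $\tau$. We say that $H$ *fails* for $s\in J$ if $E_H$ has outer edges and no vertex of $A_H$ has label $s$.

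**Lemma 3.** *With $c=4^p+7p$, the probability that $H$ fails for $s$ is at most $(1-\tau)^ke^{c\sqrt k}$.*

**Proof.** Let $N$ be the number of reserved vertices in $A_H$. Given the choices of step 2, the probability of failure is at most
$$(1-\tau)^{|A_H|-N}\le(1-\tau)^k\,2^{2ph+3p}\,2^N\le(1-\tau)^ke^{7p\sqrt k}\,2^N.$$
Write $N=\sum_{H'}N_{H'}$, where $N_{H'}$ counts the reserved vertices of $A_H\cap V_{H'}$. These variables are independent. Since $A_H$ is a clique, Lemma 1 gives $N_{H'}\le2p$. Each vertex is reserved with probability at most $1/h$, so $\Pr(N_{H'}>0)\le|A_H\cap V_{H'}|/h$. Therefore
$$\mathbb E\,2^N\le\prod_{H'}\Bigl(1+\frac{4^p|A_H\cap V_{H'}|}{h}\Bigr)\le e^{4^pk/h}\le e^{4^p\sqrt k}.\qquad∎$$

Let $\mathcal H(i)$ be the set of heavy paths meeting the path from $r$ to the top node of $T_i$.

**Lemma 4.** *If unit $i$ has label $s\in J$ and no member of $\mathcal H(i)$ fails for $s$, then a path of vertices labeled $s$ joins $i$ to $s$.*

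**Proof.** Each edge $e$ between $r$ and the top node of $T_i$ belongs to $E_H$ for some $H\in\mathcal H(i)$. If $e$ is inner, $Z_e$ meets $X(H,g_H,s)$. If $e$ is outer, $Z_e$ contains $A_H$. In both cases $Z_e$ contains a vertex labeled $s$.

List one such vertex for each edge, in order. Put a vertex of $Q_r\cap(R_s\cup\{s\})$ at the beginning of the list and $i$ at the end. Consecutive vertices lie in a common clique, and $R_s\cup\{s\}$ is connected. ∎

To obtain a centered partition, give each center $s$ its component in the subgraph induced by label $s$. Then repeatedly add an unassigned unit to the set of an assigned neighbor. By Lemma 4 and the nonnegativity of $b$, the resulting benefit is at least
$$\Phi=\sum_{i\in U_J\setminus R}\beta_i\Bigl(\mathbf 1[i\text{ has label }\varphi(i)]-\sum_{H\in\mathcal H(i)}\mathbf 1[H\text{ fails for }\varphi(i)]\Bigr).$$
A unit of $U_J\setminus R$ has label $\varphi(i)$ with probability at least $1-(j-1)\tau-1/h$. Together with Lemma 3 and the bound on the weight of $R$, this gives
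$$\mathbb E\,\Phi\ge\Bigl(F(\tau)-\frac{p+1}{h}-(1+\log_2n)(1-\tau)^ke^{c\sqrt k}\Bigr)B. \tag{3}$$

**Theorem 1.** *Fix $p\ge2$. For every instance of MBP on a $k$-connected chordal graph with $n$ vertices, $n$ sufficiently large, a centered partition of benefit at least*
$$\bigl(F(\theta)-O((\ln\ln n)^{-1/2})\bigr)B$$
*can be found in deterministic polynomial time. The error term is uniform in $k$.*

**Proof.** If $\theta\ge1/2$, then $F(\theta)=1/p$ and Proposition 1 applies. Otherwise $k>\log_2\ln n$, so (2) holds for large $n$, and an error of $O(k^{-1/2})$ suffices. Choose a rational $\tau$ with $O(\log k)$ bits such that
$$\theta+\frac{c+1}{\sqrt k}\le\tau\le\theta+\frac{c+2}{\sqrt k}. \tag{4}$$
If $\tau>1/2$, then $F(\theta)\le1/p+O(k^{-1/2})$ and Proposition 1 applies again. If $\tau\le1/2$, then
$$(1-\tau)^k\le(1-\theta)^ke^{-k(\tau-\theta)}\le\frac{e^{-(c+1)\sqrt k}}{\ln n}.$$
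The last term in (3) is thus at most $3e^{-\sqrt k}$, and $\mathbb E\,\Phi\ge(F(\theta)-O(k^{-1/2}))B$. Section 2.3 shows how to find a labeling with $\Phi\ge\mathbb E\,\Phi$ in polynomial time. ∎

```
algorithm FIND-MBP
input:  an instance (G,S,b), with G chordal and k-connected
output: a centered partition of G
begin
  choose τ according to (4);
  if τ > 1/2 or (2) fails then return the partition of Proposition 1;
  build a rooted clique tree and its heavy paths;
  compute J, the strands R_s and X(H,g,s), and the sets A_H;
  for each index g_H, and then for each draw, do
    fix its value so as to maximize the conditional expectation of Φ;
  give each center its component in its own label;
  extend these components to a centered partition;
end
```
FIG. 1. The algorithm of Theorem 1.

### 2.3. Complexity Analysis

There are $O(nh)$ strands, and each is found by deleting redundant vertices. It remains to evaluate the conditional expectations in Figure 1.

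The function $\Phi$ has $O(n\log n)$ terms. Each indicator requires the vertices of a given set to have labels in a given set of centers. Labels in different sets $V_H$ are independent, and so are labels within $V_H$ once $g_H$ is fixed. The probability of such an event is therefore a product, over the heavy paths, of averages of at most $h$ explicit products. This remains true after some choices have been fixed.

Hence FIND-MBP runs in polynomial time. No step decreases the conditional expectation, so the final labeling has $\Phi\ge\mathbb E\,\Phi$.

## 3. WORST-CASE INSTANCES

In this section we show that the guarantee of Theorem 1 is asymptotically exact. The construction is given for an arbitrary set system, since it is needed again in Section 4.

Let $W$ be a set of $w$ points, let $\mathcal M$ be a family of $m\ge1$ subsets of $W$, each of size at least $k$, and let $L\ge1$. Repeated members are allowed. A *position* of level $l$, where $0\le l\le L$, is a sequence
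$$a=((M_1,s_1),\dots,(M_l,s_l)),\qquad M_t\in\mathcal M,\ s_t\in S.$$
The positions form a rooted tree in which every nonleaf has $pm$ children. The instance $I(\mathcal M,L)$ is defined as follows.

- Each position $a$ has its own copy $W_a$ of $W$, which is a clique of units.
- The centers and the copy at the root together form a clique. The units of this copy have no benefit.
- If $a$ has level $l\ge1$, all of $W_a$ is joined to the copy of $M_l$ at the parent of $a$. We call this copy the *gate* of $a$.
- The units of such a $W_a$ have benefit $1/(wL(pm)^l)$ for $s_l$, and 0 for the other centers.

List the vertices by level. The earlier neighbors of any vertex outside the root clique form a clique of size at least $k$, so the graph is chordal and $k$-connected. Every $S_i$ equals $S$ and every positive level has weight $1/L$, so $B=1$. The number of vertices is at most
$$p+2w(pm)^L. \tag{5}$$

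Call $\mathcal M$ *$(\tau,\eta)$-fragile*, where $0<\eta\le1$, if every set of at most $\tau w$ points is disjoint from at least $\eta m$ members.

**Lemma 5.** *If $\mathcal M$ is $(\tau,\eta)$-fragile, then $I(\mathcal M,L)$ has $\mathrm{OPT}\le F(\tau)+2p/(\eta L)$.*

**Proof.** Fix a centered partition, and let $S(a)$ be the set of centers serving some unit of $W_a$. Descend from the root by choosing uniformly random children, obtaining positions $a_0,\dots,a_L$. Let $f_l$ be the fraction of $W_{a_l}$ served by $s_l$. The benefit of the partition is
$$\frac1L\sum_{l=1}^L\mathbb E f_l .$$

The gate of $a_l$ separates $W_{a_l}$ from $S$, so every center of $S(a_l)$ serves a unit of that gate. In particular $S(a_l)\subseteq S(a_{l-1})$. Say that a *drop* occurs at $l$ if the inclusion is strict. There are at most $p-1$ drops.

Call $a$ *weak* if some center of $S(a)$ serves at most $\tau w$ units of $W_a$. If $a_l$ is weak and $l<L$, the next gate misses that center with conditional probability at least $\eta$, and a drop occurs at $l+1$. The expected number of weak positions among $a_0,\dots,a_{L-1}$ is therefore at most $(p-1)/\eta$.

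Call $l\in\{1,\dots,L\}$ *exceptional* if a drop occurs at $l$ or $a_l$ is weak. The expected number of exceptional indices is at most
$$(p-1)+\frac{p-1}{\eta}+1\le\frac{2p}{\eta}.$$
Let $j=|S(a_{l-1})|$. If $l$ is not exceptional, then exactly these $j$ centers serve $W_{a_l}$, and each serves a fraction greater than $\tau$. Hence, in every case,
$$f_l\le\mathbf 1[l\text{ exceptional}]+\mathbf 1[s_l\in S(a_{l-1})]\,\max\{0,1-(j-1)\tau\}.$$
Given $a_{l-1}$, the center $s_l$ is uniform in $S$, so the second term has expectation at most $F(\tau)$. Averaging over $l$ proves the lemma. ∎

We also need the following estimate. If $w\ge4k^2$ and $\tau\le1/2$, a uniformly random $k$-subset of $W$ avoids a given set of at most $\tau w$ points with probability at least
$$\Bigl(1-\tau-\frac kw\Bigr)^k\ge(1-\tau)^k\Bigl(1-\frac{2k}w\Bigr)^k\ge\frac12(1-\tau)^k. \tag{6}$$

**Theorem 2.** *Fix $p\ge2$. For all sufficiently large $n$ and all $1\le k<n$, some instance of MBP on a $k$-connected chordal graph with $n$ vertices has $B=1$ and*
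$$\mathrm{OPT}\le F(\theta)+O((\ln\ln n)^{-1/2}).$$
*The error term is uniform in $k$.*

**Proof.** Put $\lambda=\ln\ln n$ and $\tau=\min\{\theta,1/2\}-\lambda^{-1/2}$. If $\tau\le0$, then $F(\theta)\ge1-O(\lambda^{-1/2})$, and any instance with $B=1$ on the complete graph will do.

Otherwise $\lambda^{-1/2}<\theta=1-e^{-\lambda/k}\le\lambda/k$, so $k<\lambda^{3/2}$. Let $\mathcal M$ consist of all $k$-subsets of a set of $w=4k^2$ points. By (6) it is $(\tau,\eta)$-fragile with $\eta=(1-\tau)^k/2$. For $L=\lceil\lambda/\eta\rceil$, Lemma 5 gives
$$\mathrm{OPT}\le F(\tau)+2p/\lambda\le F(\theta)+O(\lambda^{-1/2}).$$

It remains to check the size. If $k\le\lambda/2$, then $(1-\tau)^{-k}\le2^k\le e^{\lambda/2}$. If $k>\lambda/2$, then
$$(1-\tau)^{-k}\le(1-\theta)^{-k}e^{-k(\theta-\tau)}\le e^{\lambda-\sqrt\lambda/2}.$$
In both cases $L=O(\lambda e^{\lambda-\sqrt\lambda/2})$. Also $\ln(pm)\le\ln p+k\ln w=O(\lambda^2)$. The logarithm of (5) is thus $O(\lambda^3e^{\lambda-\sqrt\lambda/2})$, which is less than $e^\lambda=\ln n$ for large $n$.

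Finally, add units with no benefit to the root clique until there are exactly $n$ vertices. This does not affect the proof of Lemma 5. ∎

Theorems 1 and 2 together answer the question raised in the Introduction.

**Corollary 1.** *For fixed $p\ge2$, the infimum of $\mathrm{OPT}/B$ over instances with $B>0$ on $k$-connected chordal graphs with $n$ vertices is $F(\theta)+o(1)$ as $n\to\infty$, uniformly in $k<n$. It tends to $1/p$ if $k\le\log_2\ln n$, and it tends to 1 if and only if $k/\ln\ln n\to\infty$.*

**Remark 1.** The formula has a simple interpretation. To reach the deep parts of the worst network, a center must hold a fraction of about $\theta$ of almost every clique on the way. Keeping $j$ centers in service makes a fraction $j/p$ of the weight available, and a fraction $(j-1)\theta$ of that is spent on letting the other centers through.

## 4. INAPPROXIMABILITY RESULTS

Theorem 2 limits what can be guaranteed relative to $B$. We now show that comparing with OPT does not help. An algorithm has *ratio* $\rho$ if it always returns a benefit of at least $\rho\cdot\mathrm{OPT}$. Following Ref. [1], we call $b$ *monotone* if $d(u,s)<d(v,s)$ implies $b_{us}\ge b_{vs}$, where $d$ counts the edges of a shortest path. A *transversal* of $\mathcal M$ is a set of points meeting every member.

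**Lemma 6.** *If $\mathcal M$ has $q\ge p$ pairwise disjoint transversals, then $I(\mathcal M,L)$ has $\mathrm{OPT}\ge1-p/q$.*

**Proof.** The $p$ smallest of these transversals contain at most $pw/q$ points in total. Associate one with each center, and let that center serve it in every copy of $W$. Assign the other units $i$ to $\varphi(i)$. Each unit of positive level has a neighbor in its gate with the same center, and each unit of level 0 is adjacent to all centers. So the partition is centered, and it loses at most a fraction $p/q$ of the weight of each copy. ∎

We use the following form of the Label Cover theorem [2, 9, 13]. An instance consists of a biregular bipartite graph with sides $X$ and $Y$, a finite alphabet $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge $xy$. Its *value* is the largest fraction of edges satisfying $\pi_{xy}(\psi(x))=\psi(y)$, over all $\psi:X\cup Y\to\Sigma$. For every $\sigma>0$ there is an alphabet for which it is NP-hard to distinguish value 1 from value at most $\sigma$.

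The next lemma is a weak form of a theorem of Guruswami and Lee [10] on rainbow colorings. We include a short proof, in the style of the long-code reductions of Ref. [7].

**Lemma 7.** *For every $q\ge2$ there is $\delta>0$ such that it is NP-hard to distinguish families with $q$ pairwise disjoint transversals from $(1/2,\delta)$-fragile families. One may require that $m\le w^2$ and that $w$ exceed any given constant.*

**Proof.** Take $\sigma=1/(72q^2)$. Let $\Omega=\{1,\dots,q\}^\Sigma$ and $W=X\times\Omega$. For $K\subseteq\Omega$, let $\Delta(K)$ be the set of letters $z\in\Sigma$ for which $\{f(z):f\in K\}\ne\{1,\dots,q\}$.

A *wedge* is a triple $(x,y,x')$ in which $x$ and $x'$ are neighbors of $y$, possibly equal. A pair $(K,K')$ of subsets of $\Omega$ is *admissible* for the wedge if
$$\pi_{xy}(\Delta(K))\cap\pi_{x'y}(\Delta(K'))=\emptyset .$$
For each wedge and each admissible pair, put $(\{x\}\times K)\cup(\{x'\}\times K')$ into $\mathcal M$. Each wedge contributes between 1 and $4^{|\Omega|}$ members, so the construction takes polynomial time.

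Suppose $\psi$ satisfies all edges. Color the point $(x,f)$ with $f(\psi(x))$. For an admissible pair, $\psi(x)\notin\Delta(K)$ or $\psi(x')\notin\Delta(K')$, because both letters project to $\psi(y)$. Every member thus contains all $q$ colors, and the color classes are disjoint transversals.

Suppose instead that the value is at most $\sigma$. Let $A\subseteq W$ have at most $w/2$ points, and put $K_x=\{f:(x,f)\notin A\}$. Call $x$ *rich* if $|K_x|\ge|\Omega|/4$. At least one third of $X$ is rich. By biregularity and convexity, both ends of a uniformly random wedge are rich with probability at least $1/9$. For rich $x$ we have
$$\tfrac14\le(1-1/q)^{|\Delta(K_x)|},$$
whence $|\Delta(K_x)|<2q$.

Let $\gamma$ be the probability that both ends are rich and $(K_x,K_{x'})$ is not admissible. Choose the letters $\psi(x)$ independently and uniformly from the sets $\Delta(K_x)$, arbitrarily when the set is empty. Set $\psi(y)=\pi_{x'y}(\psi(x'))$ for a random neighbor $x'$ of $y$. The expected fraction of satisfied edges is at least $\gamma/(4q^2)$, so $\gamma\le4q^2\sigma=1/18$.

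At least $1/18$ of the wedges therefore contribute a member disjoint from $A$, and we may take $\delta=4^{-|\Omega|}/18$.

Lastly, taking disjoint copies of the Label Cover instance preserves its value and multiplies both $w$ and $m$ by the number of copies. Polynomially many copies give the size requirements. ∎

**Theorem 3.** *Fix $p\ge2$ and $\varepsilon>0$.*

*(a) For every fixed $k\ge1$, MBP on $k$-connected chordal graphs has no polynomial time algorithm of ratio $1/p+\varepsilon$, unless P = NP.*

*(b) Fix $\alpha>0$ and let $\rho=F(1-e^{-1/\alpha})$. On chordal graphs of connectivity at least $\alpha\ln\ln n$, MBP has a polynomial time algorithm of ratio $\rho-\varepsilon$. It has none of ratio $\rho+\varepsilon$, unless every problem in NP can be solved in quasi-polynomial time.*

*(c) On bipartite graphs with monotone 0–1 benefits, MBP has no polynomial time algorithm of ratio $1/p+\varepsilon$, unless P = NP.*

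**Proof.** All three parts use the same reduction. Let $\xi>0$ be sufficiently small in terms of $\varepsilon$ and $p$, and take a family $\mathcal M$ from Lemma 7 with $q=\lceil p/\xi\rceil$. Let $\tau\in(0,1/2]$ be rational, and let $k$ satisfy $4k^2\le w$.

Form the family $\mathcal M'$ of all unions of a member of $\mathcal M$ with a $k$-subset of $W$, counted with multiplicity. It has at most $w^{k+2}$ members, each of size at least $k$. Transversals of $\mathcal M$ are transversals of $\mathcal M'$. If $\mathcal M$ is $(1/2,\delta)$-fragile, then (6) shows that $\mathcal M'$ is $(\tau,\eta)$-fragile with $\eta=\delta(1-\tau)^k/2$.

Put $L=\lceil2p/(\xi\eta)\rceil$. By Lemmas 6 and 5, in the two cases of Lemma 7 the instance $I(\mathcal M',L)$ satisfies, respectively,
$$\mathrm{OPT}\ge1-\xi\qquad\text{and}\qquad\mathrm{OPT}\le F(\tau)+\xi. \tag{7}$$
By (5), its number $n$ of vertices satisfies
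$$\ln n=O(Lk\ln w). \tag{8}$$

(a) Take $\tau=1/2$. Then $L$ is constant, so the reduction is polynomial, and $F(\tau)=1/p$. An algorithm of ratio $1/p+\varepsilon$ would distinguish the two cases in (7).

(b) If $k\ge\alpha\ln\ln n$, then $\theta\le1-e^{-1/\alpha}$. Theorem 1 gives ratio $\rho-\varepsilon$ for large $n$, and the remaining instances are solved by enumeration.

For hardness, choose $\tau$ smaller than $\min\{1-e^{-1/\alpha},1/2\}$ and within $\xi$ of it. Then $F(\tau)+\xi\le\rho+p\xi$, and $\mu=-\ln(1-\tau)$ is less than $1/\alpha$. Choose an integer $C\ge1$ with $\mu+1/C<1/\alpha$, and let $k=\lceil C\ln\ln w\rceil$. Since $L=O(e^{\mu k})$, (8) gives
$$\ln\ln n\le\mu k+\ln k+\frac kC+O(1)\le\frac k\alpha$$
for large $w$. The graph therefore has the required connectivity. The same inequality shows that $\ln n$ is polylogarithmic in $w$. An algorithm of ratio $\rho+\varepsilon$ would distinguish the cases in (7) in quasi-polynomial time.

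(c) Start from the instance of part (a) with $k=1$, and delete the edges inside $S$ and inside each $W_a$. The graph is now bipartite and still connected, and a unit of level $l$ is at distance $l+1$ from every center. The partition of Lemma 6 uses none of the deleted edges, and deletion cannot increase OPT. So (7) still holds.

Let $N$ be a positive multiple of $wL(p|\mathcal M'|)^L$. To each unit $i$ of level $l\ge1$, attach a pendant path with $L-l+1$ edges. Attach $N\beta_i$ new leaves to the far end of this path. These leaves are at distance $L+3$ from every center, and all other units are closer.

Now replace the benefits. The new leaves belonging to $i$ have benefit 1 for $\varphi(i)$ and 0 for the other centers. Every other unit has benefit 1 for all centers. These benefits are monotone.

The number $n_0$ of units other than the new leaves does not depend on $N$, so we may choose a polynomially bounded $N\ge n_0/\xi$. Everything attached to $i$ must be served by the center that serves $i$. The new optimum is thus $n_0$ plus $N$ times the old one. By (7) it is either at least $N(1-\xi)$ or at most $N(1/p+2\xi)$, and an algorithm of ratio $1/p+\varepsilon$ would tell which. ∎

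**Remark 2.** Unless P = NP, Proposition 1 and Theorem 3 show that the approximation threshold of MBP on general graphs is exactly $1/p$ for every fixed $p\ge2$. Applied to the costs $1-b_{is}$, the reduction in part (c) also shows that the NP-hardness result of Ref. [1] for bipartite graphs with monotone costs holds for every fixed number $p\ge2$ of centers.
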